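# Subhomogeneous Variational Inference for Topic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two standard ways to apply a topic model to a document are mean-field variational Bayes (VB) and zero-order collapsed variational Bayes (CVB0). The first is generally guaranteed only to approach stationary points, and the second has lacked a convergence guarantee. Using subhomogeneity, we find the exact Dirichlet parameters α for which each has a unique fixed point for every topic matrix and every document. For CVB0 the threshold is $\alpha_*=(5\sqrt5-9)/22\approx0.0991$. Above it, the unmodified algorithm converges linearly from every starting point, in both its sequential and parallel forms. For VB the threshold is $1/2$. At or above it the algorithm finds the global optimum at a linear rate, and below it the optimum is NP-hard to approximate.

## 1 Introduction

Latent Dirichlet allocation (LDA) describes a document as a mixture of topics (Blei et al., 2003). Its basic inference task is to estimate the mixture given the topics. This task is solved for each new document, and it is the inner step of variational EM. VB solves it by coordinate ascent on the evidence lower bound (ELBO). CVB0 uses a cheaper leave-one-out update that often predicts better (Asuncion et al., 2009).

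The guarantees for both methods are weak. Coordinate ascent may stop at a local optimum, and CVB0 is not an ascent method for the ELBO. Ishiguro et al. (2014) identify the convergence of collapsed variational updates as unresolved. Asuncion et al. (2009) expect parallel and sequential CVB0 to give equally good solutions, but note the lack of a theoretical basis for parallelization. We ask when these iterations converge to an answer that does not depend on initialization.

Our starting point is an idea of Sittoni and Tudisco (2024) for equilibrium networks. They bound a layer's derivative relative to its value, instead of constraining its weights, and lower this *degree of subhomogeneity* by a positive shift. VB and CVB0 are normalized positive layers of this kind, with the Dirichlet parameter as the shift.

We determine the smallest sufficient shift for each method. In particular, at the customary value $\alpha=0.1$, sequential and parallel CVB0 always converge to the same point, while maximizing the VB objective is NP-hard.

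## 2 Related work

Teh et al. (2007) introduced collapsed variational inference. Asuncion et al. (2009) proposed CVB0 and observed that VB approximately subtracts $1/2$ from each count. Existing convergence results modify CVB0. Foulds et al. (2013) drop the leave-one-out correction and obtain stationary points of a MAP objective, while Ishiguro et al. (2014) force convergence by averaging.

For VB, Awasthi and Risteski (2015) prove recovery for structured topics in a long-document limit where α disappears. Nakajima et al. (2014) study asymptotic sparsity transitions. Sontag and Roy (2011) prove hardness of MAP inference, and our reduction borrows their encoding of sets as topics.

We use the idea of Sittoni and Tudisco (2024) but none of their theorems. Their general Thompson-metric bound for normalized layers needs degree below $1/2$, whereas our degrees approach one. Our VB proof follows the mirror-descent analysis of Birnbaum et al. (2011) and Lu et al. (2018). Proposition 3.5 was suggested by Ando's (1973) characterization of matrices of numerical radius at most one.

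## 3 Subhomogeneous inference maps

Consider $K$ topics, a Dirichlet prior with parameter $\alpha>0$, and a document with $N$ tokens. Let $\beta_{ik}\ge0$ be the probability of the word at token $i$ under topic $k$. We assume only that β has no zero row. Each token has a probability vector $\phi_i$ over topics, and the counts are $n_k=\sum_i\phi_{ik}$. With ψ the digamma function and $c_i(x)=\alpha+\sum_{j\ne i}x_j$, the updates are

$$\text{VB: }\ \phi_{ik}\propto\beta_{ik}\,e^{\psi(\alpha+n_k)},\qquad\text{CVB0: }\ \phi_{ik}\propto\beta_{ik}\,c_i(\phi_{\cdot k}).$$

Both are normalized over $k$. Rescaling rows of β changes neither update. Hence any such matrix represents an LDA instance, after scaling down and giving the remaining probability to an unused word.

VB updates all tokens at once. Up to a constant, its ELBO, optimized over the Dirichlet factor, is

$$L(\phi)=\sum_{i,k}\phi_{ik}\log\frac{\beta_{ik}}{\phi_{ik}}+\sum_k\log\Gamma(\alpha+n_k).$$

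A CVB0 sweep is *parallel* or *sequential*. If $x^t$ is a column of φ after sweep $t$, token $i$ uses, respectively,

$$c_i^t=\alpha+\sum_{j\ne i}x_j^{t-1}\qquad\text{or}\qquad c_i^t=\alpha+\sum_{j<i}x_j^t+\sum_{j>i}x_j^{t-1}.\tag{1}$$

The two schedules have the same fixed points.

**Definition 3.1** (after Sittoni and Tudisco, 2024). A positive, nondecreasing, differentiable map $F$ is *μ-subhomogeneous* on a subset of the nonnegative orthant if $F'(x)x\le\mu F(x)$ there, entrywise.

**Proposition 3.2.** If $\alpha\ge1/2$, then $n\mapsto e^{\psi(\alpha+n)}$ is μ-subhomogeneous on $[0,N]$ with

$$\mu=N\psi'(\alpha+N)<\frac{N}{N+\alpha-1/2}\le1.$$

**Remark 3.3.** The map $c$ is $N/(N+\alpha)$-subhomogeneous on $[0,1]^N$ for every $\alpha>0$. Theorem 4.1 shows that this is not enough when each token is normalized separately. We need the following quadratic version, whose case $d=x$ is an average of the inequalities $c'(x)x<c(x)$.

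**Lemma 3.4.** Let $\alpha\ge\alpha_*=(5\sqrt5-9)/22$. For $x\in(0,1]^N$ and $d\in\mathbb R^N\setminus\{0\}$,

$$\sum_i d_i\,\frac{(c'(x)d)_i}{c_i(x)}<\sum_i\frac{d_i^2}{x_i}.$$

The lemma gives uniqueness. For convergence, its integrated form must survive the time delays in (1).

**Proposition 3.5.** Let $\alpha\ge\alpha_*$, and let $x^0=a,x^1,\dots,x^T$ be arbitrary points of $(0,1]^N$. For either schedule in (1),

$$\sum_{t=1}^T\sum_i(x_i^t-a_i)\log\frac{c_i^t}{c_i(a)}\le\frac{N+\alpha_*}{N+\alpha}\sum_{t=1}^T\sum_i(x_i^t-a_i)\log\frac{x_i^t}{a_i}.$$

### 3.1 Main results: uniqueness and global convergence

The two theorems below follow from these inequalities. Appendix A contains all proofs.

**Theorem 3.6.** If $\alpha\ge\alpha_*$, CVB0 has exactly one fixed point $\phi^*$. If $\alpha>\alpha_*$, then for either schedule and every starting point,

$$\|\phi^t-\phi^*\|_F^2\le2N(1+C^2)(1+C^{-2})^{-t},\qquad C=\frac{N(N+\alpha)}{\alpha(\alpha-\alpha_*)}.$$

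For nonnegative arrays of equal total mass, write $\mathrm{KL}(x\|y)=\sum x\log(x/y)$.

**Theorem 3.7.** If $\alpha\ge1/2$, VB has exactly one fixed point $\phi^*$, and it maximizes $L$. With μ as in Proposition 3.2, every run satisfies

$$L(\phi^*)-L(\phi^{t+1})+\mathrm{KL}(n^*\|n^{t+1})\le\mu\,\mathrm{KL}(n^*\|n^t).\tag{2}$$

From the uniform start, $L(\phi^*)-L(\phi^t)\le\min\{\mu^t,1/t\}\,N\log K$.

The underlying inequalities concern one topic at a time. Both theorems therefore hold for asymmetric priors, with $\alpha=\min_k\alpha_k$.

## 4 Sharpness of the thresholds

Neither shift can be lowered.

**Theorem 4.1.** For every $0<\alpha<\alpha_*$, there is an instance on which CVB0 has at least three fixed points.

**Theorem 4.2.** For every $0<\alpha<1/2$, there is an instance on which VB has at least three fixed points. Moreover, for some $\eta_\alpha>0$, approximating $\max L$ to additive error $\eta_\alpha N$ is NP-hard.

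| Update | Always a unique fixed point | Linear convergence from every start |
|---|---|---|
| VB | if and only if $\alpha\ge1/2$ | $\alpha\ge1/2$ |
| CVB0 | if and only if $\alpha\ge\alpha_*$ | $\alpha>\alpha_*$ |

*Table 1. Conditions on the prior. The topics and the document are arbitrary.*

## 5 Conclusions

Treating the Dirichlet parameter as the shift of a subhomogeneous layer gives exact thresholds for VB and CVB0. At the single value $\alpha=\alpha_*$ we prove uniqueness for CVB0 but not convergence. All results concern inference with given topics. They do not cover joint learning of the topics, where relabeling already obstructs uniqueness.

## References

- Ando, T. Structure of operators with numerical radius one. *Acta Sci. Math. (Szeged)*, 1973.
- Asuncion, A., Welling, M., Smyth, P., Teh, Y. W. On smoothing and inference for topic models. *UAI*, 2009.
- Awasthi, P., Risteski, A. On some provably correct cases of variational inference for topic models. *NeurIPS*, 2015.
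- Birnbaum, B., Devanur, N., Xiao, L. Distributed algorithms via gradient descent for Fisher markets. *EC*, 2011.
- Blei, D., Ng, A., Jordan, M. Latent Dirichlet allocation. *JMLR*, 2003.
- Foulds, J., Boyles, L., DuBois, C., Smyth, P., Welling, M. Stochastic collapsed variational Bayesian inference for latent Dirichlet allocation. *KDD*, 2013.
- Ishiguro, K., Sato, I., Ueda, N. Collapsed variational Bayes inference of infinite relational model. arXiv:1409.4757, 2014.
- Lu, H., Freund, R., Nesterov, Y. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.*, 2018.
- Nakajima, S., Sato, I., Sugiyama, M., Watanabe, K., Kobayashi, H. Analysis of variational Bayesian latent Dirichlet allocation: weaker sparsity than MAP. *NeurIPS*, 2014.
- Petrank, E. The hardness of approximation: gap location. *Computational Complexity*, 1994.
- Sittoni, P., Tudisco, F. Subhomogeneous deep equilibrium models. *ICML*, 2024.
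- Sontag, D., Roy, D. Complexity of inference in latent Dirichlet allocation. *NeurIPS*, 2011.
- Teh, Y. W., Newman, D., Welling, M. A collapsed variational Bayesian inference algorithm for latent Dirichlet allocation. *NeurIPS 19*, 2007.

## A Proofs

### Proof of Proposition 3.2

The formula $\psi'(z)=\int_0^\infty\tau e^{-z\tau}(1-e^{-\tau})^{-1}d\tau$ gives

$$n\psi'(\alpha+n)=\mathbb E\Big[e^{-(\alpha-1/2)\tau}\frac{\tau/2}{\sinh(\tau/2)}\Big],$$

where τ is exponential with rate $n$. The integrand decreases in τ, so the expectation increases in $n$. The strict bound follows from $\sinh y>y$ for $y>0$. ∎

### Proof of Lemma 3.4

Put $\gamma=\alpha+\sum_ix_i$, $c_i=\gamma-x_i$ and $w_i=x_ic_i/\gamma$. Define $\xi_i=d_i/\sqrt{w_i}$, $A_i=\sqrt{w_i}$ and $B_i=\sqrt{w_i}/c_i$. The right side minus the left side equals

$$\|\xi\|^2-\langle\xi,A\rangle\langle\xi,B\rangle\ge\Big(1-\frac{\langle A,B\rangle+\|A\|\|B\|}{2}\Big)\|\xi\|^2.$$

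Here $\gamma\langle A,B\rangle=\gamma-\alpha$ and $\gamma^2\|A\|^2\|B\|^2=(\gamma-\alpha)^2+S$, where

$$S=\sum_{i<j}\frac{x_ix_j(x_i-x_j)^2}{c_ic_j}.$$

It thus suffices to prove $S<4\alpha\gamma$, which is trivial for $N=1$. This inequality is homogeneous in $(x,\alpha)$, and dividing by $\max_ix_i$ does not decrease α. So assume $1=x_1\ge x_2\ge\cdots$, and put $c=c_1=\gamma-1$.

Suppose $c\ge2/3$. All $c_i$ lie in $[c,c+1]$, so Kantorovich's inequality gives

$$S\le\frac{(\gamma-\alpha)^2}{4c\gamma}<\frac{3\gamma}8<4\alpha\gamma.$$

Suppose $c<2/3$. For $i\ge2$ we have $x_i<c$ and $c_i\ge1$. The pair $(1,i)$ and the pairs $(i,j)$ with $j>i$ together contribute at most

$$\frac{x_i(1-x_i)^2}{c\,c_i}+\frac{x_i^3c}{c_i}<\frac{x_i}{c\gamma}.$$

The last inequality is equivalent to $x_i(1+c)(1+c^2)<1+2c$, which follows from $c^2+c^3+c^4<1$. Summing gives $S<(c-\alpha)/(c\gamma)$. This bound is at most $4\alpha\gamma$ exactly when

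$$1/\alpha\le1/c+4(1+c)^2.$$

The right side is minimized at $c=(\sqrt5-1)/4$, with value $(9+5\sqrt5)/2=1/\alpha_*$. ∎

### Proof of Proposition 3.5

Assume $N\ge2$, since the left side vanishes otherwise. Consider the sequences $\max(x^t,a)$ and $\min(x^t,a)$. Their right sides add up to the original right side. By monotonicity of (1), their left sides add up to at least the original left side. We may therefore assume that all $x^t\le a$ or that all $x^t\ge a$.

Every summand on the left is then nonnegative. Integrating

$$\frac1{\alpha+\zeta}\le\frac{N+\alpha_*}{N+\alpha}\cdot\frac1{\alpha_*+\zeta}\qquad(0\le\zeta\le N)$$

reduces the claim to $\alpha=\alpha_*$. With $d^t=x^t-a$, we must show that

$$\Phi=\sum_{t,i}d_i^t\Big[\log\frac{c_i^t}{c_i(a)}-\log\frac{x_i^t}{a_i}\Big]\le0.$$

Let $\Lambda_i(y)=\log(y/a_i)+1-a_i/y$ and $g_i^t=d_i^t/c_i^t$. Then

$$\frac{\partial\Phi}{\partial x_i^t}=\log\frac{c_i^t}{c_i(a)}+Q_i^t-\Lambda_i(x_i^t).\tag{3}$$

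Here $Q_i^t$ sums, over $j\ne i$, the value $g_j^{t'}$ at the unique update of $j$ that uses $x_i^t$. Updates after time $T$ contribute zero. Each such $(t',j)$ follows $(t,i)$ lexicographically.

For a single point $x\ne a$ of $(0,1]^N$, write $d=x-a$ and $\rho_i=\sum_{j\ne i}d_j/c_i(a)$. Integrate Lemma 3.4 along the segment from $a$ to $x$, and add the lemma at $x$. This gives

$$\sum_id_i\Lambda_i(x_i)>\sum_id_i\Big[\log(1+\rho_i)+\frac{\rho_i}{1+\rho_i}\Big].\tag{4}$$

**Case 1: all $x^t\le a$.** Since $\Phi\to-\infty$ as any coordinate tends to zero, Φ has a maximizer. Suppose it is not the constant sequence $a$, and put $x_i=\min_tx_i^t$. If $x_i<a_i$, then (3) vanishes at a minimizing time, so

$$\Lambda_i(x_i)\ge\log(1+\rho_i)+\sum_{j\ne i}d_j/c_j(x).$$

Multiplying by $d_i<0$ and summing contradicts (4).

In the remaining cases all $x^t\ge a$. Put

$$\gamma=\alpha+\sum_ia_i,\qquad p=a_\ell=\max_ia_i,\qquad c=\gamma-p,\qquad s=c-\alpha.$$

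**Case 2: $\sqrt\gamma\le\sqrt c+\sqrt\alpha$.** Let $f(y)=y-1-\log y$. For $r\ge0$ and $y,\theta>0$,

$$r\log y-r\log(1+r)\le\theta f(y)-(2-1/\theta)f(1+r).\tag{5}$$

Indeed, the right side minus the left is minimized at $y=1+r/\theta$. This minimum vanishes at $r=0$, and its derivative in $r$ is $-\log(1-v)-v\ge0$, where $v=(1-1/\theta)r/(1+r)$.

Apply (5) to each term of Φ, with $r=d_i^t/a_i$, $y=c_i^t/c_i(a)$ and $\theta=c_i(a)/\sqrt{\gamma c}$. Jensen's inequality gives $c_i(a)f(y)\le\sum_{j\ne i}a_jf(x_j^{t'}/a_j)$, with the times $t'$ given by (1). In the resulting bound on Φ, the coefficient of $a_jf(x_j^t/a_j)\ge0$ is at most

$$\frac{c_j(a)-\alpha}{\sqrt{\gamma c}}+\frac{\sqrt{\gamma c}}{c_j(a)}-2.$$

This is convex in $c_j(a)\in[c,\gamma]$. At both endpoints it equals $((\sqrt\gamma-\sqrt c)^2-\alpha)/\sqrt{\gamma c}\le0$. Hence $\Phi\le0$.

**Case 3: $\sqrt\gamma>\sqrt c+\sqrt\alpha$.** Since $p\le1$, this assumption implies

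$$p>\alpha+2\sqrt{\alpha c},\qquad s<\gamma-2\sqrt{\alpha\gamma},\qquad\gamma<3.05.\tag{6}$$

Let $b_i=a_i/c_i(a)$ and $\chi(q)=qe^{-q}$, which increases on $[0,1]$. We use the following lemma, proved afterwards.

**Lemma A.1.** In Case 3 there is $\bar g\in\mathbb R_+^N$ such that

$$b_i\,\chi(1-a_i)\exp\Big(\sum_{j\ne i}\bar g_j\Big)\le\bar g_i\quad\text{for all }i,\tag{7}$$

$$\exp\Big(\sum_i\bar g_i\Big)\le H:=\frac{e^{0.6}\gamma\,(s+0.84\alpha)}{s\,(c+0.4)}.\tag{8}$$

*Reduction to one point.* Suppose Φ has a maximizer other than the constant sequence $a$. There (3) is nonnegative, by optimality if $x_i^t>a_i$ and trivially otherwise. Exponentiating gives

$$g_i^t\le b_i\,\chi(1-a_i/x_i^t)\,e^{Q_i^t}.$$

Backward induction using (7) yields $g_i^t\le\bar g_i$. Put $x_i=\max_tx_i^t$, $g_i=\max_tg_i^t$ and $Q_i=\sum_{j\ne i}g_j$. Then

$$\Lambda_i(x_i)\le\log(1+\rho_i)+Q_i,\tag{9}$$

$$g_i\le\min\{d_i/c_i(a),\ b_i\,\chi(1-a_i/x_i)\,e^{Q_i}\}.\tag{10}$$

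Among all pairs that dominate $(x,g)$ and satisfy (9), (10), $x\le1$ and $g\le\bar g$, choose one with the largest coordinate sum. Call it $(x,g)$ again, so that still $x\ne a$. Raising a coordinate only relaxes the constraints on the other coordinates, and the right side of (10) is at most $\bar g_i$. Thus (10) is an equality, and (9) is an equality unless $x_i=1$.

*We claim that $\rho_\ell\le3/2$.* Otherwise

$$R:=\max_{j\ne\ell}x_j/a_j>R_0:=2.5+1.5\alpha/s.$$

We have $(1+\alpha)/(p+\alpha)<R_0$. Indeed, by (6) this ratio is always below $2.78$, which suffices if $s\le1/2$, and it is below $2.5$ if $s>1/2$. Inequality (9) at a maximizing $j$, together with (8), now gives

$$Re^{1-1/R}\le H\,\frac{1+\alpha+R(s-a_j)}{p+\alpha+s-a_j}\le H\,\frac{1+\alpha+Rs}{\gamma}.$$

However, $Re^{1-1/R}/(1+\alpha+Rs)$ is strictly increasing in $R$. Its numerator is convex, so the tangent at $2.5$ shows that its value at $R_0$ is at least

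$$\frac{e^{0.6}(2.5+2.1\alpha/s)}{1+2.5c}=\frac H\gamma.$$

This contradiction proves the claim. If $x_i=1$, then $d_i\ge d_\ell$ and $c_i(a)\ge c$, so also $\rho_i\le\rho_\ell\le3/2$.

*Conclusion.* For $d_i>0$ put $y_i=d_i/(g_ic_i(a))$. Equality in (10) means $y_i=\max\{1,e^{\Lambda_i(x_i)-Q_i}\}$. Multiplying $\Lambda_i(x_i)\le\log y_i+Q_i$ by $d_i$ and summing gives

$$\sum_id_i\Lambda_i(x_i)\le\sum_{i:\,d_i>0}d_i\,[\log y_i+\rho_i/y_i].$$

If $x_i<1$, then $y_i=1+\rho_i$. If $x_i=1$, then $y_i\in[1,1+\rho_i]$, and the bracket is convex in $\log y_i$. Its maximum is at the right endpoint, because $\rho\le\log(1+\rho)+\rho/(1+\rho)$ on $[0,3/2]$, by concavity and $\log2.5>0.9$. Every bracket is therefore at most the corresponding bracket in (4), a contradiction. ∎

### Proof of Lemma A.1

Here $\alpha=0.099106\ldots$

**Suppose $\gamma\ge1$.** Put $\varepsilon=\alpha/\gamma$, so that $0.18\le\sqrt\varepsilon\le0.315$. Since $(s+0.84\alpha)(s+4.2\alpha)\ge s(c+0.4)$, (6) gives

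$$\log H\ge0.6-\log(1-2\sqrt\varepsilon+4.2\varepsilon)\ge0.6-\log0.787>0.839.$$

Take $\bar g_i=\lambda u_i$ with $u_i=a_i/\gamma$, so that $\sum_i\bar g_i=\lambda(1-\varepsilon)$. Condition (7) becomes

$$\log\lambda+(1-\lambda)(1-u_i)+\lambda\varepsilon+\int_{u_i}^{a_i}\frac{v\,dv}{1-v}\ge0.$$

- If $\gamma\le1.1$, choose $\lambda=e^{-\varepsilon}$. The first three terms add up to $(1-\lambda)(1-u_i-\varepsilon)\ge0$.
- If $1.1<\gamma<3.05$, choose $\lambda=0.86$. The integral is at least $(\gamma^2-1)u_i^2/2$. Minimizing over $u_i$ shows that γ times the left side is at least $0.0852-0.0109\gamma-0.0098\gamma/(\gamma^2-1)$. This exceeds $0.0852-0.0333-0.0514>0$.

In both cases $\lambda(1-\varepsilon)<0.833$, which gives (8).

**Suppose $\gamma<1$.** Put $\kappa=\sqrt{\alpha/c}$. Then $\gamma>c(1+\kappa)^2$, which forces $0.459<\kappa<1$. Define

$$Y=0.45(1-\kappa^2),\qquad\bar g_i=0.45\,a_i/c\ \ (i\ne\ell),\qquad\bar g_\ell=\log(\gamma/c)+0.08-Y.$$

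The entries with $i\ne\ell$ add up to $Y$. So (8) reads $(c-\alpha)(c+0.4)\le e^{0.52}c(c-0.16\alpha)$. It follows from the positivity of $0.682c^2-0.3276c+0.0396$, whose discriminant is negative.

For $i\ne\ell$, since $\chi\le1/e$, condition (7) follows from

$$(1-a_i/\gamma)\,e^{0.45a_i/c}\ge0.886>e^{-0.92}/0.45.$$

The left side is log-concave in $a_i\in[0,s]$ and equals $1$ at zero. At $s$ it is at least $2\kappa e^Y/(1+\kappa)$. This function is log-concave in κ and exceeds $0.897$ at both $\kappa=0.459$ and $\kappa=1$.

For $i=\ell$, we need

$$\log(1+p/c)+0.08-Y\ge p\,\chi(1-p)\,e^Y/c.$$

The function $\sqrt p\,\chi(1-p)$ peaks at $p=1/2$, and $p\,\chi(1-p)$ peaks at $p=(\sqrt5-1)/2$. Their maxima give $p\,\chi(1-p)\le0.2145\sqrt{\min(p,0.57)}$. After substituting this bound, the left side minus the right is nondecreasing for $p\ge c$. Indeed, on $[c,0.57]$ the derivative of the right side divided by that of the left is at most $(0.82\kappa^2+0.143)e^Y\le0.963$.

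It therefore suffices to take $p=c(2\kappa+\kappa^2)\in(c,0.57)$ and prove

$$2\log(1+\kappa)+0.08-Y\ge U(\kappa):=0.6814\,\kappa\sqrt{2\kappa+\kappa^2}\;e^Y.$$

At $\kappa=0.459$ the left side exceeds $0.480$ and $U<0.475$. The derivative of the left side is $2/(1+\kappa)+0.9\kappa>1.78$. On $[0.459,1]$ we also have

$$\frac U\kappa\le0.6814\sqrt{(1+2\kappa^2)e^{2Y}}<1.211,\qquad\frac{\kappa U'}U=1+\frac{1+\kappa}{2+\kappa}-0.9\kappa^2<1.41,$$

with maxima at $\kappa^2=11/18$ and $\kappa=0.459$, respectively. Hence $U'<1.71$, and the inequality holds throughout. ∎

### Proof of Theorem 3.6

A fixed point $\phi^*$ exists by Brouwer's theorem. Fixed points, and iterates with $t\ge1$, are positive exactly where β is. Sums below run over those entries. Normalizing constants cancel because $\sum_k(\phi_{ik}^t-\phi^*_{ik})=0$, so

$$J_t:=\sum_{i,k}(\phi^t_{ik}-\phi^*_{ik})\log\frac{\phi^t_{ik}}{\phi^*_{ik}}=\sum_{i,k}(\phi^t_{ik}-\phi^*_{ik})\log\frac{c^t_{ik}}{c_i(\phi^*_{\cdot k})}.$$

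If $\phi^t$ were a different fixed point, this would contradict Lemma 3.4 integrated along each column. This proves uniqueness.

Now let $\alpha>\alpha_*$ and $e_t=\|\phi^t-\phi^*\|_F$. Entries are at most one, so $J_t\ge e_t^2$. Replacing $\phi^0$ by $\phi^*$ in (1) affects the right side above only at $t=1$, and by at most

$$\frac1\alpha\sum_k\|\phi^1_{\cdot k}-\phi^*_{\cdot k}\|_1\,\|\phi^0_{\cdot k}-\phi^*_{\cdot k}\|_1\le\frac N\alpha e_0e_1.$$

Proposition 3.5, applied to each column, gives $\sum_{t=1}^Te_t^2\le Ce_0e_1$ for all $T$. In particular $e_1\le Ce_0$, so $\sum_{t\ge1}e_t^2\le C^2e_0^2$.

Put $E_t=\sum_{t'\ge t}e_{t'}^2$. Restarting the argument at time $t$ gives $E_{t+1}\le C^2(E_t-E_{t+1})$. Thus $e_t^2\le(1+C^{-2})^{-t}E_0$, and $E_0\le(1+C^2)e_0^2\le2N(1+C^2)$. ∎

### Proof of Theorem 3.7

Let $B$ be the Bregman divergence of the convex function $\sum_k\log\Gamma(\alpha+n_k)$. By Proposition 3.2, $\mu n\log n-\log\Gamma(\alpha+n)$ is convex on $[0,N]$. Hence $0\le B(n',n)\le\mu\,\mathrm{KL}(n'\|n)$.

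By the form of the update, there is a constant $A_t$ such that every $\phi'$, with counts $n'$, satisfies

$$L(\phi')=A_t-\mathrm{KL}(\phi'\|\phi^{t+1})+B(n',n^t).$$

In particular $L(\phi^t)\le A_t\le L(\phi^{t+1})$, and the first inequality is strict unless $\phi^t$ is a fixed point. So any maximizer $\phi^*$ is a fixed point.

Taking $\phi'=\phi^*$ and using the log-sum inequality $\mathrm{KL}(\phi^*\|\phi^{t+1})\ge\mathrm{KL}(n^*\|n^{t+1})$ proves (2). At any fixed point $\mathrm{KL}(n^*\|n)$ is finite, so (2) forces $n=n^*$ and hence $\phi=\phi^*$.

The uniform start has $\mathrm{KL}(n^*\|n^0)\le N\log K$. Iterating (2) gives the factor $\mu^t$. Summing (2) and using the monotonicity of $L(\phi^t)$ gives the factor $1/t$. ∎

### Proof of Theorem 4.1

Take topics $0,1,\dots,m$ and $m+D$ tokens, with $m,D\ge2$. Every token has weight $1$ on topic $0$. Token $i\le m$ also has weight $A$ on topic $i$. Each of the other $D$ tokens has weight $B$ on every topic $1,\dots,m$. All remaining weights are zero.

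Consider states in which token $i\le m$ puts mass $p$ on topic $i$, and each other token puts mass $s/D$ on each nonzero topic. The parallel update preserves these states. It acts on $[0,1]\times[0,D/m]$ by the map $(p,s)\mapsto(p',s')$ given by

$$\frac{p'}{1-p'}=\frac{A(\alpha+s)}{\alpha+(m-1)(1-p)+D-ms},$$

$$\frac{s'}{D-ms'}=\frac{B(\alpha+p+s-s/D)}{\alpha+m(1-p)+(D-1)(1-ms/D)}.$$

This map is order preserving, with an entrywise positive Jacobian $J$. Choose $A,B>0$ so that it fixes

$$p=1-2\varepsilon,\qquad s=\tfrac{\sqrt5-1}4-\alpha,\qquad\text{where }D=\lceil m(s+\varepsilon)\rceil.$$

Set $(p',s')=(p,s)$ and differentiate the logarithms of the left sides minus those of the right sides. The result is $\Delta(I-J)$ for a positive diagonal matrix Δ. As $m\to\infty$, it tends to

$$M+\frac1{3\varepsilon}\begin{pmatrix}1/2&-1\\-1&2\end{pmatrix},\qquad M=\begin{pmatrix}\frac1p&-\frac1{\alpha+s}\\[2pt]-\frac1{\alpha+p+s}&\frac1s-\frac1{\alpha+p+s}\end{pmatrix}.$$

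This limit has determinant $\det M+v^\top Mv/(6\varepsilon)$, where $v=(2,1)^\top$. As $\varepsilon\to0$,

$$v^\top Mv\to1/s-(7-\sqrt5),$$

which is negative exactly when $\alpha<\alpha_*$.

Thus $\det(I-J)<0$ for small ε and then large $m$. So the Perron eigenvalue of $J$ exceeds one. A small displacement along the positive Perron vector starts an increasing orbit, which converges to a larger fixed point. The opposite displacement gives a smaller one. ∎

### Proof of Theorem 4.2

With two identical topics, VB maps $n_1\in[0,N]$ continuously into $(0,N)$ and fixes $N/2$. Its derivative there is

$$(N/2)\,\psi'(\alpha+N/2)=1+(1-2\alpha)/N+O(N^{-2}).$$

For large $N$ this exceeds one, so there is another fixed point on each side.

For hardness we use Petrank's (1994) theorem on bounded three-dimensional matching. There are constants $B$ and $\varepsilon>0$ with the following property. Given triples on $3q$ points, with each point in between $1$ and $B$ triples, it is NP-hard to distinguish instances having $q$ disjoint triples from those having at most $(1-\varepsilon)q$.

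Make each triple a topic, uniform on its three points, so that $K\le Bq$. Let the document contain each point $M\ge B$ times, so that $N=3qM$. With $\delta=1/2-\alpha$, Stirling's formula gives, uniformly in φ,

$$L(\phi)=\sum_{i,k}\phi_{ik}\log\frac{\beta_{ik}n_k}{\phi_{ik}}-N-\delta\sum_k\log(1+n_k)+O_\alpha(K).$$

Two applications of Jensen's inequality bound the first sum by $\sum_i\log\sum_k\beta_{ik}n_k\le N\log M$. Assigning tokens according to a perfect matching attains this bound. In that case,

$$\max L\ge N\log M-N-\delta q\log(1+3M)-O_\alpha(K).$$

For any φ, the triples with $n_k\ge M/B$ cover all points. Suppose there are $r$ of them, and list them in any order. Those that add three new points are disjoint, and there are at least $3q-2r$ such triples. If at most $(1-\varepsilon)q$ triples are disjoint, then $r\ge(1+\varepsilon/2)q$, and so

$$\max L\le N\log M-N-\delta(1+\varepsilon/2)\,q\log(M/B)+O_\alpha(K).$$

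For a sufficiently large constant $M=M(\alpha)$, the two bounds differ by at least $q=N/(3M)$. We may take $\eta_\alpha=1/(9M)$. ∎
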